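\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Identifying a Model from Its Worst-Case Variance:\\ Rigidity of Tight Variance Bounds over Relative Entropy Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest variance that a quantity of interest can have over a relative entropy neighborhood of a baseline model is a basic object in distributionally robust optimization. Earlier work computes this bound from the model. We ask whether the model can be recovered from the bound, viewed as a function of the radius. We prove that if the bound converges exponentially fast as the radius grows, then it determines the distribution of the quantity, among all distributions, up to translation and reflection. This covers every bounded distribution with at least polynomial mass near its two endpoints, and in particular every empirical distribution. The same distributions are determined, among bounded ones, by the large deviation rate of the sample variance and by the peak temperature of their heat flow. In contrast, we construct a continuum of skewed, log-concave distributions whose worst-case variance equals that of the standard Gaussian at every radius.
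\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) and uncertainty quantification guard against an inaccurate baseline model $P$ by passing to the worst case over a neighborhood of $P$. When risk is measured by the variance of a random variable $\phi$, and neighborhoods are defined by the relative entropy $R(Q\|P)$, the result is the worst-case variance
\begin{flalign}\label{eq:WCV}
\text{\bf (WCV)}&& V(\eta)=\sup\{\Var_Q[\phi]:R(Q\|P)\leq\eta,\ \phi\in L^2(Q)\}\,,\qquad\eta>0\,.&&
\end{flalign}
For Gaussian models, problems of this type were studied in \cite{GX,BB}. Birrell \cite{Birrell} reduced the general problem, for any $f$-divergence, to a finite-dimensional convex program. In the case of relative entropy his result says that
\begin{align}\label{eq:Birrell}
V(\eta)=\inf_{\lambda>0,\,\nu\in\R}\left\{\nu^2/4+\eta\lambda+\lambda\log E_P\big[e^{(\phi^2-\nu\phi)/\lambda}\big]\right\}
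\end{align}
whenever the moment generating function of $\phi$ is finite near $0$. See \cite{KSW,Hu} for later work on DRO and on robust mean-variance problems.

These works go from the model to the bound, and here we go the other way. Taking images under $\phi$ does not increase relative entropy, and preserves it when $dQ/dP$ is a function of $\phi$. Hence $V$ depends only on the law $\mu$ of $\phi$ under $P$. We write $V_\mu$ and call it the \emph{variance profile} of $\mu$. Two laws are \emph{congruent} if one is the image of the other under a map $x\mapsto\pm x+b$. Congruent laws have the same profile, which leads to the identifiability problem
\begin{flalign}\label{eq:ID}
\text{\bf (ID)}&& \text{Does $V_{\mu_1}=V_{\mu_2}$ imply that $\mu_1$ and $\mu_2$ are congruent?}&&
\end{flalign}
For the worst-case mean the corresponding question is easy: by Legendre duality, that bound encodes the cumulant generating function on a half-line. For the variance, the minimization over $\nu$ in \eqref{eq:Birrell} discards the point about which the exponential moment is taken.

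We are not aware of earlier work on \eqref{eq:ID}, but two neighboring questions have been studied. The first is whether a $\chi^2$-distributed sample variance forces a Gaussian parent. Ruben proved this for symmetric parents \cite{Ruben1}, and for arbitrary parents when it holds for two sample sizes \cite{Ruben2}; see \cite{EL} for the history. The second is the conjecture of Guo, Wu, Shamai and Verd\'u \cite{GWSV}, which amounts to saying that the Shannon entropy along the heat flow determines a law up to congruence. Partial results appear in \cite{MPS}. The preprint \cite{MMSE} gives a counterexample, and proves uniqueness when one law has finite support and the other has compact support.

Our main result, Theorem \ref{thm:main}, states that
\begin{align}\label{eq:preview}
V_{\mu_1}=V_{\mu_2}\ \text{ and }\ V_{\mu_1}(\infty)-V_{\mu_1}(\eta)\leq Ce^{-\eta/C}\quad\Longrightarrow\quad\mu_1,\mu_2\text{ are congruent.}
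\end{align}
The decay condition holds exactly when $\mu_1$ is bounded and has at least polynomial mass near both ends of its support. No symmetry, discreteness or smoothness is required. The proof occupies Section \ref{sec:proof}. Some hypothesis is necessary, since Theorem \ref{thm:gauss} shows that the answer to \eqref{eq:ID} is negative for the Gaussian.

\subsection{A Heuristic Count}

The substitution $\lambda=1/t$, $\nu=2c$ turns \eqref{eq:Birrell} into
\begin{align}\label{eq:dual}
V_\mu(\eta)=\inf_{t>0}\frac{\eta+\log m(t)}{t}\,,\qquad m(t)=\inf_{c\in\R}F(t,c)\,,\qquad F(t,c)=\int e^{t(x-c)^2}d\mu(x)\,.
\end{align}
After a change of variables, $F$ solves the heat equation. Along the curve of minimizers $c(t)$ we have $F=m$ and $\partial_cF=0$, and these are Cauchy data. The profile supplies $m$ but not the curve. One therefore expects to be able to choose the curve freely, solve the heat equation sideways, and obtain many laws with the same profile.

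Near the Gaussian this can be carried out. For the laws in \eqref{eq:preview} the count is misleading, for a global reason. The function $F(t,\cdot)$ also has complex critical points, and analytic continuation of $m$ may reach their critical values. Our proof continues the minimizers of two laws simultaneously to a Riemann surface. We compare the critical values on each sheet as $t\to+\infty$, and then use a Liouville-type argument to show that the minimizers agree up to sign. The surface may have infinitely many sheets, and we do not need to know which critical points it contains.

\subsection{Background on the Dual Problem}\label{sec:background}

Let $\mu$ have compact support. Define the entire functions
\begin{align}
Z(t,\theta)=\int e^{tx^2+\theta x}d\mu\,,\qquad G(t,\theta)=\int(2tx+\theta)e^{tx^2+\theta x}d\mu=2t\,\partial_\theta Z+\theta Z\,.
\end{align}
Then $\partial_tZ=\partial_\theta^2Z$, and for $t\neq0$ and $\theta=-2tc$,
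\begin{align}\label{eq:FZ}
F(t,c)=e^{\theta^2/4t}Z(t,\theta)\,,\qquad\partial_cF(t,c)=-e^{\theta^2/4t}G(t,\theta)\,.
\end{align}
For $t>0$ the function $F(t,\cdot)$ is strictly convex, and its minimizer $c(t)$ is the unique real solution of
\begin{align}\label{eq:crit}
\int(x-c)e^{t(x-c)^2}d\mu=0\,.
\end{align}
The left side has negative $c$-derivative for all $t\geq0$. So $c(t)$ and $m(t)=F(t,c(t))$ extend holomorphically to a connected neighborhood of $[0,\infty)$. We put $\theta^*(t)=-2tc(t)$.

The probability measure $dQ_t=m(t)^{-1}e^{t(x-c(t))^2}d\mu$ has mean $c(t)$. Let $\kappa_2(t)$ and $\kappa_3(t)$ be its second and third central moments. Differentiating $m$ and \eqref{eq:crit} gives
\begin{align}\label{eq:kappa}
m'/m=\kappa_2\,,\qquad c'=\kappa_3/(1+2t\kappa_2)\,.
\end{align}
The Gibbs variational principle gives $t\Var_Q[x]\leq tE_Q[(x-c(t))^2]\leq R(Q\|\mu)+\log m(t)$, with equality at $Q=Q_t$. Therefore
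\begin{align}\label{eq:mV}
\log m(t)=\sup_{\eta>0}\{tV_\mu(\eta)-\eta\}\,.
\end{align}
By \eqref{eq:dual} and \eqref{eq:mV}, each of $V_\mu$ and $m$ determines the other. When two laws $\mu_1,\mu_2$ are present, a subscript $j$ marks the objects belonging to $\mu_j$.

\section{Identifiability from Variance Bounds}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $\mu_1$ and $\mu_2$ are Borel probability measures on $\R$.
\item The convex hull of the support of $\mu_1$ is a compact interval $[a,b]$, and for some $N>0$,
\begin{align}\label{eq:E}
\mu_1([a,a+y])\geq y^N\quad\text{and}\quad\mu_1([b-y,b])\geq y^N\qquad\text{for all small }y>0\,.
\end{align}
\item $V_{\mu_1}(\eta)=V_{\mu_2}(\eta)$ for all $\eta>0$.
\end{enumerate}
Then $\mu_1$ and $\mu_2$ are congruent. If $\mu_2$ has compact support, it suffices to assume (iii) for all sufficiently small $\eta$.
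\end{theorem}

\begin{remark}
By Lemma \ref{lem:ends} below, (ii) is equivalent to the decay condition in \eqref{eq:preview}. It holds for finitely supported, uniform, beta and Cantor distributions, and for any bounded law with atoms at both endpoints. It fails for densities that vanish to infinite order at an endpoint. We do not know whether the theorem extends to such laws, or to other $f$-divergences.
\end{remark}

We first derive three corollaries and then treat the Gaussian model.

\subsection{Identifiability: Portfolios}

In robust portfolio selection the quantity of interest is $\phi_w(x)=w\cdot x$, where $x\in\R^d$ is the vector of returns. The robust objective, as a function of the portfolio $w$ and the radius, determines the whole model.

\begin{corollary}
Let $P_1,P_2$ be probability measures on $\R^d$. Suppose $P_1$ has compact support and, for some $N$ and all small $y$, gives mass at least $y^N$ to every ball of radius $y$ centered in its support. If the worst-case variances of $\phi_w$ around $P_1$ and $P_2$ agree for all $w\in\R^d$ and $\eta>0$, then $P_2$ is the image of $P_1$ under a map $x\mapsto\pm x+b$.
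\end{corollary}
\begin{proof}
Theorem \ref{thm:main} applies to every $\phi_w$. In particular $P_2$ has compact support, and we may center both measures. Their characteristic functions then satisfy $(\widehat P_2(w)-\widehat P_1(w))(\widehat P_2(w)-\widehat P_1(-w))=0$ for all $w$. Both factors are real analytic, so one vanishes identically.
\end{proof}

\subsection{Identifiability: Sample Variances and Peak Temperatures}

In this subsection $\mu_1$ and $\mu_2$ have compact support and $\mu_1$ satisfies \eqref{eq:E}. By Sanov's theorem and the contraction principle \cite{DZ}, the sample variance of independent draws from $\mu_j$ obeys a large deviation principle with rate $J_j(v)=\min\{R(Q\|\mu_j):\Var_Q[x]=v\}$. Since $V_{\mu_j}(\eta)=\sup\{v:J_j(v)\leq\eta\}$, we obtain the following.

\begin{corollary}
If $J_1=J_2$, then $\mu_1$ and $\mu_2$ are congruent.
\end{corollary}

The next statement is a min-entropy counterpart of the conjecture in \cite{GWSV}.

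\begin{corollary}
Let $u_j(\tau,\cdot)$ be the density of $\mu_j*\mathcal N(0,\tau)$. If $\max_xu_1(\tau,x)=\max_xu_2(\tau,x)$ for all large $\tau$, then $\mu_1$ and $\mu_2$ are congruent.
\end{corollary}
\begin{proof}
We have $u_j(\tau,c)=(2\pi\tau)^{-1/2}F_j(t,c)$ with $t=-1/(2\tau)$. A maximizer lies in the convex hull of the support and solves \eqref{eq:crit}. For small $|t|$ the left side of \eqref{eq:crit} is strictly decreasing on that hull, so the maximizer is $c_j(t)$. Hence $m_1=m_2$ for small negative $t$, and by analyticity for all $t>0$. Now use \eqref{eq:dual} and Theorem \ref{thm:main}.
\end{proof}

\subsection{Failure of Identifiability: The Gaussian Model}

\begin{theorem}\label{thm:gauss}
Let $\gamma$ be the standard Gaussian measure. For every sufficiently small $\epsilon>0$ there is a probability measure $\mu_\epsilon$ such that:
\begin{enumerate}
\item $\mu_\epsilon$ has a smooth log-concave density and $1/2\leq d\mu_\epsilon/d\gamma\leq2$.
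\item $\mu_\epsilon$ has variance $1$ and third central moment $4\epsilon/27$. In particular, these laws are pairwise incongruent.
\item $V_{\mu_\epsilon}(\eta)=V_\gamma(\eta)$ for all $\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\alpha(s)=\epsilon(s+2)^{-2}$ and $\beta(s)=(s-1)\alpha(s)$. Lemma \ref{lem:Hill} in Appendix \ref{app:Hill} gives a real solution of $\partial_sv=\frac12\partial_b^2v$ on $[0,\infty)\times\R$ such that $v-1$, $\partial_bv$ and $\partial_b^2v$ are uniformly $O(\epsilon)$ and
\begin{align}\label{eq:data}
v(s,\beta(s))=e^{-\alpha(s)\beta(s)/2}\,,\qquad\partial_bv(s,\beta(s))=-\alpha(s)e^{-\alpha(s)\beta(s)/2}\,.
\end{align}
Let $d\mu_\epsilon=v(0,\cdot)\,d\gamma$. Bounded solutions of the heat equation are unique, so $v(s,b)=\int v(0,b+\sqrt s\,x)\,d\gamma(x)$. The mass of $\mu_\epsilon$ is therefore $v(1,0)=1$, and part 1 holds for small $\epsilon$.

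For $0<t<1/2$ put $s=1/(1-2t)$ and $b=-(s-1)c$. Completing the square gives
\begin{align}
F(t,c)=\sqrt s\;e^{b^2/(2(s-1))}\,v(s,b)\,.
\end{align}
By \eqref{eq:data}, the point $c=-\alpha(s)$ is critical and the value there is $\sqrt s$. By convexity, $m(t)=(1-2t)^{-1/2}$. For $t\geq1/2$ we have $m(t)=\infty$, because $d\mu_\epsilon/d\gamma\geq1/2$. The same formulas hold for $\gamma$, so \eqref{eq:dual} gives part 3. The identities \eqref{eq:kappa} remain valid for $0<t<1/2$. Letting $t\to0$ in them, with $c(t)=-\alpha(1/(1-2t))$, gives part 2.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The first lemma shows that hypothesis (ii) can be read off the profile, and hence passes to $\mu_2$.

\begin{lemma}\label{lem:ends}
Let $d\in[0,\infty]$ be the diameter of the support of $\mu$. Then $V_\mu(\infty)=d^2/4$. If $0<d<\infty$, then $\mu$ satisfies \eqref{eq:E} for some $N$ if and only if $V_\mu(\infty)-V_\mu(\eta)\leq Ce^{-\eta/C}$ for some $C\geq1$ and all $\eta>0$.
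\end{lemma}
\begin{proof}
A law on an interval of length $d$ has variance at most $d^2/4$. If $A_\pm$ are disjoint bounded intervals of positive mass, then $Q=\frac12\mu(\cdot|A_+)+\frac12\mu(\cdot|A_-)$ satisfies
\[
R(Q\|\mu)=-\tfrac12\log(4\mu(A_+)\mu(A_-))\,,\qquad\Var_Q[x]\geq\operatorname{dist}(A_+,A_-)^2/4\,.
\]
This proves the first claim. For the second, normalize the convex hull of the support to $[-1,1]$ and let $A_\pm=\{|x\mp1|\leq y\}$ with $y\leq1/4$. Under \eqref{eq:E}, the same $Q$ gives $V_\mu(N\log(1/y))\geq1-2y$ for small $y$, which is exponential decay.

Conversely, assume the decay and take $\eta=C\log(32C/y)$. Some $Q$ with $R(Q\|\mu)\leq\eta$ has
\[
1-\Var_Q[x]=E_Q[1-x^2]+E_Q[x]^2\leq y/16\,.
\]
Then $Q(A_+\cup A_-)\geq15/16$ and $|E_Q[x]|\leq1/4$, which force $Q(A_\pm)\geq1/5$. The inequality $Q(A)\log(1/\mu(A))\leq R(Q\|\mu)+\log2$ now gives $\mu(A_\pm)\geq(2e^\eta)^{-5}$, and \eqref{eq:E} follows.
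\end{proof}

If both laws have compact support and their profiles agree for small $\eta$, then $m_1=m_2$ for small $t>0$, since only small $\eta$ then matter in \eqref{eq:mV}. By analyticity and \eqref{eq:dual}, the profiles agree everywhere. So the last sentence of Theorem \ref{thm:main} follows from the rest.

The case $a=b$ is settled by Lemma \ref{lem:ends}. Otherwise we translate each law and apply a common dilation. For the rest of this section we may thus assume:
\begin{quote}
Both supports have convex hull $[-1,1]$, both laws satisfy \eqref{eq:E} with the same $N$, and $m_1=m_2=m$.
\end{quote}
We remain free to reflect $\mu_2$. It is enough to recover the minimizer, by the usual uniqueness argument for Cauchy data.

\begin{lemma}\label{lem:Cauchy}
If $\theta_1^*(t)^2=\theta_2^*(t)^2$ for all $t>0$, then $\mu_1$ and $\mu_2$ are congruent.
\end{lemma}
\begin{proof}
By analyticity $\theta_1^*=\pm\theta_2^*$ with a constant sign, which we may take to be $+$ after a reflection. Let $w_n(t)=\partial_\theta^n(Z_1-Z_2)(t,\theta^*(t))$. By \eqref{eq:FZ}, $w_0=w_1=0$. The heat equation gives $w_n'=w_{n+2}+(\theta^*)'w_{n+1}$, so every $w_n$ vanishes. Hence $Z_1(t,\cdot)=Z_2(t,\cdot)$, and $\mu_1=\mu_2$ by uniqueness of Laplace transforms.
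\end{proof}

\subsection{The Surface of Critical Points}

For each $t\in\C$, the function $Z_j(t,\cdot)$ is nonzero and of exponential type. It therefore cannot satisfy $2t\,\partial_\theta Z_j+\theta Z_j\equiv0$, and so $G_j(t,\cdot)\not\equiv0$. It follows that
\[
\{(t,\theta_1,\theta_2)\in\C^3:G_1(t,\theta_1)=G_2(t,\theta_2)=0\}
\]
is an analytic set of pure dimension one, and that $t$ is nonconstant on each irreducible component. One component contains the graph of the holomorphic extension of $(\theta_1^*,\theta_2^*)$. Let $S$ be its normalization \cite{Chirka}. This is a connected noncompact Riemann surface with a proper holomorphic map $\mathbf z=(t,\theta_1,\theta_2):S\to\C^3$. With $\|\cdot\|$ the maximum norm, define
\begin{align}
D=\frac{\theta_1^2-\theta_2^2}{4t}\,,\qquad M(r)=\sup\{|D(q)|:q\in S,\ \|\mathbf z(q)\|\leq r\}\,.
\end{align}
Reflecting $\mu_2$ changes the sign of $\theta_2$ and leaves $D$ unchanged. By Lemma \ref{lem:Cauchy}, our goal is to show that $D\equiv0$.

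\begin{lemma}\label{lem:D}
The function $D$ is holomorphic on $S$, and $M(r)\leq2r^5$ for large $r$. Wherever $t\neq0$ on $S$,
\begin{align}\label{eq:equal}
e^{\theta_1^2/4t}Z_1(t,\theta_1)=e^{\theta_2^2/4t}Z_2(t,\theta_2)\,.
\end{align}
\end{lemma}
\begin{proof}
Since $m_1=m_2$, the identity \eqref{eq:equal} holds on an open subset of $S$, and hence on the connected set $S\setminus\{t=0\}$. Thus $e^D=Z_2(t,\theta_2)/Z_1(t,\theta_1)$ is meromorphic on $S$. A pole of $D$ would be an essential singularity of $e^D$, so $D$ has none.

Let $\|\mathbf z(q)\|\leq r$. The bound on $|D(q)|$ is immediate if $|t(q)|\geq r^{-3}$. Otherwise, Lemma \ref{lem:circles} in Appendix \ref{app:circles} gives $\varrho_j\in[r,2r]$ with $G_j(t,\theta)\neq0$ for $|\theta|=\varrho_j$ and $|t|\leq r^{-3}$. The compact set $\{|t|\leq r^{-3},|\theta_1|\leq\varrho_1,|\theta_2|\leq\varrho_2\}\subset S$ contains $q$, and $|t|=r^{-3}$ on its boundary. There $|D|\leq2r^5$, and the maximum principle applies.
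\end{proof}

\subsection{Critical Values for Large $t$}

In the next two lemmas $\mu$ is either of the two laws. Split $\mu$ into parts on $[0,1]$ and $[-1,0]$, sharing any atom at $0$ equally. Let $\mu^+$ and $\mu^-$ be the images of these parts under $y=1-|x|$. With $\xi_\pm=2t\pm\theta$ we have
\begin{align}\label{eq:split}
Z=e^{t+\theta}I_++e^{t-\theta}I_-\,,\qquad G=e^{t+\theta}H_+-e^{t-\theta}H_-\,,
\end{align}
where
\[
I_\pm=\int e^{-\xi_\pm y+ty^2}d\mu^\pm\,,\qquad H_\pm=\int(\xi_\pm-2ty)e^{-\xi_\pm y+ty^2}d\mu^\pm\,.
\]
We compare these with $L_\pm(\xi)=\int e^{-\xi y}d\mu^\pm$. On $(0,\infty)$, both $L_\pm$ and $\ell_\pm=-L_\pm'/L_\pm$ are nonnegative and nonincreasing. By \eqref{eq:E} and $|e^{iu}-1|\leq|u|$,
\begin{align}\label{eq:L}
e^{-1}s^{-N}\leq L_\pm(s)\leq1\ \text{ for large }s\,,\qquad\left|\frac{L_\pm(\xi)}{L_\pm(\re\xi)}-1\right|\leq|\im\xi|\,\ell_\pm(\re\xi)\,.
\end{align}

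\begin{lemma}\label{lem:Laplace}
Fix $\delta>0$ and a sign, which we omit from the notation. As $r\to\infty$, uniformly over $|t|,|\theta|\leq r/\delta$ with $\re\xi\geq\delta r$ and $\re(\xi-t)\geq\delta r$, we have
\begin{gather*}
I=L(\xi)+o(1)L(\re\xi)\,,\qquad H=\xi L(\xi)+o(r)L(\re\xi)\,,\\
\int y^2\big|e^{-\xi y+ty^2}\big|\,d\mu^\pm=O(r^{-2}\log^2r)\,L(\re\xi)\,.
\end{gather*}
Moreover, $\ell(r)=O(r^{-1}\log r)$.
\end{lemma}
\begin{proof}
For $y\in[0,1]$, both $|e^{-\xi y}|$ and $|e^{-\xi y+ty^2}|$ are at most $e^{-\delta ry}$. Let $y_0=(N+3)\log r/(\delta r)$. For $y>y_0$ they are at most $r^{-N-3}$, which is $O(r^{-3})L(\re\xi)$ by \eqref{eq:L}. For $y\leq y_0$ we have $e^{ty^2}=1+o(1)$ and $ty=O(\log r)$. This proves the three estimates. The same splitting with $t=0$ and $\xi=r$ bounds $\ell(r)$.
\end{proof}

\begin{lemma}\label{lem:values}
Let $t\to+\infty$ through real values and put $\varepsilon=t^{-1}\log t$.
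\begin{enumerate}
\item We have $c(t)=O(\varepsilon)$, $\kappa_2(t)\to1$, and $2e^{t\pm\theta^*(t)}L_\pm(2t)=(1+o(1))\,m(t)$.
\item Fix $k\in\mathbb Z$. If $G(t,\theta)=0$, $|\re\theta|\leq t/2$ and $|\im\theta-\pi k|\leq1/4$, then
\begin{align}\label{eq:values}
e^{\theta^2/4t}Z(t,\theta)=(-1)^km(t)\left(1-\frac{\pi^2k^2}{4t}+\frac{i\pi k}{2}\kappa_3(t)+O(\varepsilon^2)\right).
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ be as in part 2. Lemma \ref{lem:Laplace} with $r=t$, together with \eqref{eq:L}, gives $H_\pm=(1+o(1))\xi_\pm L_\pm(\re\xi_\pm)$. Since $e^{2\theta}=H_-/H_+$, the polynomial bounds in \eqref{eq:L} yield $\theta=O(\log t)$. The bound on $\ell_\pm$ then gives $L_\pm(\re\xi_\pm)=(1+o(1))L_\pm(2t)$. Therefore
\begin{align}\label{eq:balance}
I_\pm=(1+o(1))L_\pm(2t)\,,\qquad e^{2\theta}=(1+o(1))L_-(2t)/L_+(2t)\,.
\end{align}

We have $F(t,0)\leq e^t$, whereas for $|c|>1/4$ the value $F(t,c)$ is at least a fixed positive multiple of $e^{(9/8)^2t}$. So $|c(t)|\leq1/4$ for large $t$, and the preceding paragraph applies to $\theta^*$ with $k=0$. It gives $c(t)=O(\varepsilon)$. The formula for $m$ follows from \eqref{eq:FZ}, \eqref{eq:split} and \eqref{eq:balance}.

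Let $Y=x-c(t)$. Lemma \ref{lem:Laplace} gives $E_{Q_t}[(1-|x|)^2]=O(\varepsilon^2)$, so $E_{Q_t}[(Y^2-1)^2]=O(\varepsilon^2)$. Hence $\kappa_2-1=O(\varepsilon)$ and $\kappa_3=E_{Q_t}[Y(Y^2-1)]=O(\varepsilon)$. In particular, part 1 holds.

For part 2, define $\chi_t(w)=e^{w^2/4t}E_{Q_t}[e^{wY}]=F(t,c(t)-w/2t)/m(t)$. Cubic Hermite interpolation at $Y=\pm1$ gives, for bounded $w\in\C$ and $|Y|\leq2$,
\[
e^{wY}=\cosh w+Y\sinh w+\tfrac12(Y^2-1)\big(w\sinh w+Y(w\cosh w-\sinh w)\big)+O((Y^2-1)^2)\,.
\]
Taking expectations we obtain, locally uniformly in $w$,
\begin{align}\label{eq:chi}
\chi_t(w)=\Big(1+\frac{w^2}{4t}\Big)\cosh w+\frac{\kappa_2-1}{2}\,w\sinh w+\frac{\kappa_3}{2}(w\cosh w-\sinh w)+O(\varepsilon^2)\,.
\end{align}
By Cauchy's estimate, $\chi_t'(w)=\sinh w+O(\varepsilon)$. Now take $w=\theta-\theta^*$. By \eqref{eq:balance} we have $e^{2w}\to1$, so $w\to i\pi k$. By \eqref{eq:FZ} we have $\chi_t'(w)=0$, so $w=i\pi k+O(\varepsilon)$. Substituting in \eqref{eq:chi} proves \eqref{eq:values}.
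\end{proof}

By \eqref{eq:values}, a critical value with $k\neq0$ reveals $\kappa_3$, and hence the velocity of the minimizer, up to a small error. This lets us compare the endpoints of the two laws.

\begin{lemma}\label{lem:match}
Let $k_1,k_2\in\mathbb Z$. Suppose that above every large real $t$ there is a point of $S$ with $|\re\theta_j|\leq t/2$ and $|\im\theta_j-\pi k_j|\leq1/4$ for $j=1,2$. Then $|k_1|=|k_2|$. If $k_1=k_2\neq0$, then
\begin{align}\label{eq:match}
\lim_{s\to\infty}L_{1,\pm}(s)/L_{2,\pm}(s)=1\,.
\end{align}
\end{lemma}
\begin{proof}
Insert \eqref{eq:values} into \eqref{eq:equal}. The leading terms show that $k_1$ and $k_2$ have the same parity. Since $\varepsilon^2=o(1/t)$, the real parts give $k_1^2=k_2^2$.

If $k_1=k_2\neq0$, the imaginary parts show that the values of $\kappa_3$ for the two laws differ by $O(\varepsilon^2)$. Both laws have $\kappa_2=m'/m\to1$. So \eqref{eq:kappa} gives $c_1'-c_2'=O(t^{-3}\log^2t)$. Since $c_j\to0$, integration from infinity gives $\theta_1^*-\theta_2^*=O(t^{-1}\log^2t)\to0$. Now apply part 1 of Lemma \ref{lem:values}.
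\end{proof}

\subsection{Rescaling}

From now on we assume, for a contradiction, that $D\not\equiv0$. Then $M$ is nondecreasing and eventually positive. We select scales at which $M$ and the four functions $L_{j,\pm}$ all vary moderately, in the manner of P\'olya peaks.

\begin{lemma}\label{lem:scales}
There are $p>0$ and $r_n\to\infty$ with the following properties, where $L$ is any of the $L_{j,\pm}$ and $\ell=-L'/L$.
\begin{enumerate}
\item For each $\lambda>1$ and all large $n$, $M(\lambda r_n)\leq\lambda^pM(r_n)$ and $r_n\ell(\lambda r_n)\leq p\log\lambda/(\lambda-1)$.
\item $L_{j,\pm}(r_n\xi)/L_{j,\pm}(r_n)$ converges locally uniformly on $\{\re\xi>0\}$ to a holomorphic function $\Lambda_{j,\pm}(\xi)$ that is positive on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi(u)=\log M(e^u)-\sum_{j,\pm}\log L_{j,\pm}(e^u)$ is a sum of five nondecreasing functions. It is $O(u)$ by Lemma \ref{lem:D} and \eqref{eq:L}. Suppose that every $u\in[2n,3n]$ admits $\delta\in(0,n]$ with $\Phi(u+\delta)-\Phi(u-\delta)>p\delta$. A minimal finite cover of $[2n,3n]$ by such intervals $(u-\delta,u+\delta)$ splits into two families of disjoint intervals. Hence $pn/2\leq2(\Phi(4n)-\Phi(n))$, which is false for a suitable $p$ and all large $n$.

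So there are $u_n\in[2n,3n]$ with $\Phi(u_n+\delta)-\Phi(u_n-\delta)\leq p\delta$ for $0<\delta\leq n$. With $r_n=e^{u_n}$ and $1<\lambda\leq e^n$, this gives the bound on $M$ and also $L(r_n/\lambda)\leq\lambda^pL(\lambda r_n)$. Since $\ell$ is nonincreasing,
\[
(\lambda-1)r_n\ell(\lambda r_n)\leq\log\big(L(r_n)/L(\lambda r_n)\big)\leq p\log\lambda\,.
\]
Since $|L(\xi)|\leq L(\re\xi)$, the functions in part 2 are locally bounded, and Montel's theorem gives a convergent subsequence. The limits satisfy $\Lambda_{j,\pm}(s)\geq\min(1,s^{-p})$ for $s>0$.
\end{proof}

For $z=(t,\theta_1,\theta_2)\in\C^3$ define, with $\sup\emptyset=-\infty$,
\begin{align}
\psi(z)=\lim_{\delta\searrow0}\limsup_{n\to\infty}\ \sup\left\{\log\frac{|D(q)|}{M(r_n)}:q\in S,\ \|\mathbf z(q)/r_n-z\|<\delta\right\}.
\end{align}
This function is upper semicontinuous. By Lemma \ref{lem:scales} and the definition of $M$,
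\begin{align}\label{eq:psi}
\psi(z)\leq p\log^+\|z\|\ \text{ for all }z\,,\qquad\psi(z)=0\ \text{ for some $z$ with }\|z\|\leq1\,.
\end{align}
If $\psi(z)>-\infty$, then along a subsequence there are $q_n\in S$ with $\mathbf z(q_n)/r_n\to z$ and $\log(|D(q_n)|/M(r_n))\to\psi(z)$. We say that $q_n$ \emph{realizes} $\psi(z)$, and write $\mathbf z(q_n)=(t_n,\theta_{1,n},\theta_{2,n})$. We will contradict \eqref{eq:psi} by showing that $\psi=-\infty$ on successively larger sets.

\begin{lemma}\label{lem:support}
Let $\psi(z)>-\infty$, $j\in\{1,2\}$ and $\sigma\in\{+,-\}$. If $\sigma\re\theta_j>0$ and $\re(2t+\sigma\theta_j)>0$, then $\Lambda_{j,\sigma}(2t+\sigma\theta_j)=0$.
\end{lemma}
\begin{proof}
By symmetry take $\sigma=+$, and omit $j$. The hypotheses imply $\re(t+\theta)>\max(0,\re t)$. Let $q_n$ realize $\psi(z)$. At $(t_n,\theta_n)$, the term $e^{t-\theta}H_-$ of \eqref{eq:split} is an integral over $x\in[-1,0]$ and is $O(r_ne^{\max(0,\re t_n)})$. Since $G(t_n,\theta_n)=0$, it follows that $H_+(t_n,\theta_n)$ is exponentially small in $r_n$. On the other hand, Lemmas \ref{lem:Laplace} and \ref{lem:scales} give
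\[
H_+(t_n,\theta_n)/(r_nL_+(r_n))\to(2t+\theta)\Lambda_+(2t+\theta)\,.
\]
By the lower bound in \eqref{eq:L}, this limit is zero.
\end{proof}

\begin{lemma}\label{lem:far}
For each $K\geq1$ there is $\lambda$ such that $\psi(z)=-\infty$ whenever $\re t>\lambda$ and $|\im t|,|\theta_1|,|\theta_2|<K$.
\end{lemma}
\begin{proof}
Choose $\lambda\geq100K$ with $4Kp\log\lambda/(\lambda-1)\leq1/10$, and let $U_n=\{t:\re t>\lambda r_n,\ |\im t|<Kr_n\}$. For either law, consider the points $(t,\theta)$ with
\begin{align}\label{eq:region}
t\in U_n\,,\qquad|\re\theta|\leq\tfrac12\re t\,,\qquad|\im\theta|\leq2Kr_n\,.
\end{align}
There $\re\xi_\pm\geq\frac32\lambda r_n$ and $|\im\xi_\pm|\leq4Kr_n$, so $|\arg\xi_\pm|<0.03$. Use \eqref{eq:L}, Lemma \ref{lem:scales}, and Lemma \ref{lem:Laplace} with $r=\re t$. For large $n$ they give, throughout \eqref{eq:region},
\begin{align}\label{eq:tame}
\left|\frac{H_\pm}{\xi_\pm L_\pm(\re\xi_\pm)}-1\right|\leq\frac15\,.
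\end{align}
Thus $|\arg H_\pm|\leq1/4$. A zero of $G$ in \eqref{eq:region} has $e^{2\theta}=H_-/H_+$, so for some integer $k$ and a constant $C$ independent of $n$,
\begin{align}\label{eq:box}
|\im\theta-\pi k|\leq\tfrac14\,,\qquad|\re\theta|\leq C\log\re t\leq\tfrac14\re t\,.
\end{align}

Let $z$ be as in the statement, and suppose that $q_n$ realizes $\psi(z)>-\infty$. For large $n$ the points $(t_n,\theta_{j,n})$ lie in \eqref{eq:region}, so they satisfy \eqref{eq:box} with integers $k_{j,n}$. Fix such an $n$ and consider the nonempty open set
\[
O_n=\{q\in S:t\in U_n,\ |\re\theta_j|<\tfrac12\re t,\ |\im\theta_j-\pi k_{j,n}|<\tfrac12\text{ for }j=1,2\}\,.
\]
Its points lie in \eqref{eq:region} and hence satisfy the stronger, closed conditions \eqref{eq:box}. So $t:O_n\to U_n$ is proper. It is also open and $U_n$ is connected, so it is surjective. Lemma \ref{lem:match} therefore applies to $(k_{1,n},k_{2,n})$. After passing to a subsequence, and reflecting $\mu_2$ if necessary, we are in one of two cases.
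\begin{enumerate}[label=\alph*.]
\item $k_{1,n}=k_{2,n}=0$ for all $n$. Then $\theta_{j,n}=O(\log r_n)$ by \eqref{eq:box}, and $D(q_n)\to0$.
\item $k_{1,n}=k_{2,n}\neq0$ for all $n$. Then \eqref{eq:match} holds, so $\Lambda_{1,\pm}=\Lambda_{2,\pm}$ on $(0,\infty)$ and hence everywhere. By \eqref{eq:box}, $\theta_{1,n}-\theta_{2,n}=O(\log r_n)$, so $z$ has $\theta_1=\theta_2$. By Lemma \ref{lem:Laplace},
\[
H_{j,\pm}(t_n,\theta_{j,n})/(r_nL_{j,\pm}(r_n))\to(2t\pm\theta_1)\Lambda_{1,\pm}(2t\pm\theta_1)\,,\qquad j=1,2\,.
\]
These limits are nonzero by \eqref{eq:tame}. With \eqref{eq:match} we get $H_{1,\pm}(t_n,\theta_{1,n})/H_{2,\pm}(t_n,\theta_{2,n})\to1$, and so $e^{2(\theta_{1,n}-\theta_{2,n})}\to1$. Since $|\im(\theta_{1,n}-\theta_{2,n})|\leq1/2$, this forces $\theta_{1,n}-\theta_{2,n}\to0$. The ratio $(\theta_{1,n}+\theta_{2,n})/t_n$ is bounded, so again $D(q_n)\to0$.
\end{enumerate}
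As $M(r_n)$ is bounded away from zero, both cases contradict $\psi(z)>-\infty$.
\end{proof}

\subsection{The Maximum Principle}

To propagate Lemma \ref{lem:far} we use the fact that $\psi$ inherits a maximum principle from $S$. Arguments of this kind are standard in the theory of analytic multifunctions; compare \cite{Slodkowski}.

\begin{lemma}\label{lem:slice}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $T\subset\C$ is open, $B\subset\C^2$ is compact, and $\vartheta:\C\to\C^2$ is complex affine.
\item $h$ is pluriharmonic near $B$.
\item $b\in\R$ and $\psi(t,\vartheta(t)+w)+h(w)\leq b$ for all $t\in T$ and $w\in\partial B$.
\end{enumerate}
Then $u(t)=\max\{b,\ \max_{w\in B}[\psi(t,\vartheta(t)+w)+h(w)]\}$ is subharmonic on $T$.
\end{lemma}
\begin{proof}
The function $u$ is upper semicontinuous. Let $\Delta\subset T$ be a closed disc and $g$ a harmonic polynomial with $u\leq g$ on $\partial\Delta$. We must show that $u\leq g$ on $\Delta$. Certainly $b\leq g$ there.

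Put $X=\{(t,\vartheta(t)+w):t\in\Delta,\,w\in B\}$ and $\tilde h(t,\vartheta(t)+w)=h(w)-g(t)$. Then $\psi+\tilde h\leq0$ on $\partial X$. Let $z$ be interior to $X$ and let $q_n$ realize $\psi(z)>-\infty$. The function $\log(|D|/M(r_n))+\tilde h(\mathbf z/r_n)$ is subharmonic near the compact set $\{q\in S:\mathbf z(q)/r_n\in X\}$. For large $n$, its value at $q_n$ is therefore at most its value at some $q_n'$ with $\mathbf z(q_n')/r_n\in\partial X$. Passing to a convergent subsequence gives $(\psi+\tilde h)(z)\leq\max_{\partial X}(\psi+\tilde h)\leq0$.
\end{proof}

We will also use the following fact \cite{Ransford}: a decreasing limit of subharmonic functions on a connected open set is identically $-\infty$ if it equals $-\infty$ on a set of positive area.

\begin{lemma}\label{lem:half}
For all but countably many $t$ with $\re t>0$, we have $\psi(t,\cdot,\cdot)\equiv-\infty$.
\end{lemma}
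\begin{proof}
Define the relatively closed subsets
\[
\Sigma_j^\pm=\{(t,\theta):\re t>0,\ \pm\re\theta\geq0,\ \Lambda_{j,\pm}(2t\pm\theta)=0\}
\]
of $\{\re t>0\}\times\C$, and let $\Sigma_j=\Sigma_j^+\cup\Sigma_j^-$. The sets $\Sigma_j^+\cap\Sigma_j^-$ are countable. So it suffices to prove that $\psi(z^0)=-\infty$ when $\re t^0>0$ and $(t^0,\theta_j^0)\notin\Sigma_j^+\cap\Sigma_j^-$ for $j=1,2$. We argue by induction on the size of $J=\{j:(t^0,\theta_j^0)\in\Sigma_j\}$.

For $j\notin J$ we may assume $\re\theta_j^0=0$, by Lemma \ref{lem:support}, and we set $\vartheta_j(t)=\theta_j^0$. For $j\in J$, let $\sigma_j$ be the sign with $(t^0,\theta_j^0)\in\Sigma_j^{\sigma_j}$ and set $\vartheta_j(t)=\theta_j^0-2\sigma_j(t-t^0)$. Then $2t+\sigma_j\vartheta_j(t)$ is a fixed zero of $\Lambda_{j,\sigma_j}$.

Call $t$ exceptional if $(t,\vartheta_j(t))\in\Sigma_j$ for some $j\notin J$, or $(t,\vartheta_j(t))\in\Sigma_j^{-\sigma_j}$ for some $j\in J$. The exceptional points form a closed discrete subset of the right half-plane, and $t^0$ is not one of them. Choose a large real nonexceptional $t^1$. Choose a bounded connected open set $T$ containing $t^0$ and $t^1$ whose closure lies in the half-plane and has no exceptional point. By compactness, and because zeros are isolated, there is $\rho\in(0,1)$ such that for $t\in T$ and $|w_j|\leq\rho$:
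\begin{enumerate}[label=\alph*.]
\item If $j\notin J$, then $(t,\vartheta_j(t)+w_j)\notin\Sigma_j$.
\item If $j\in J$, then $(t,\vartheta_j(t)+w_j)\notin\Sigma_j^{-\sigma_j}$, and this point lies in $\Sigma_j^{\sigma_j}$ only if $w_j=0$.
\end{enumerate}

Let $B=\{\|w\|\leq\rho\}$, and let $C$ be a finite upper bound for $\psi(t,\vartheta(t)+w)$ on $T\times B$. For $A>0$ put
\[
h_A(w)=A\sum_{j\notin J}\re(w_j^2)\,,\qquad b_A=C-A\rho^2\,.
\]
At points of $T\times B$ where $\psi>-\infty$, property (a) and Lemma \ref{lem:support} show that $w_j$ is imaginary for $j\notin J$. There $h_A=-A\sum_{j\notin J}|w_j|^2$. So $\psi+h_A\leq b_A$ if $|w_j|=\rho$ for some $j\notin J$. If instead $|w_j|=\rho$ for some $j\in J$, then $\psi=-\infty$ by (a), (b) and the induction hypothesis. Lemma \ref{lem:slice} now yields subharmonic functions $u_A$ on $T$. They decrease with $A$ and satisfy $u_A(t^0)\geq\psi(z^0)$.

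If $t^1$ was chosen large enough, then $\psi(t,\vartheta(t)+w)=-\infty$ for all $t$ near $t^1$ and all $w\in B$. When $J=\emptyset$ this is Lemma \ref{lem:far} with $K=|\theta_1^0|+|\theta_2^0|+1$. When $j\in J$, we have $\sigma_j\re(\vartheta_j(t)+w_j)<0$ for such $t$, and the claim follows from (b) and Lemma \ref{lem:support}. Thus $u_A=b_A\to-\infty$ near $t^1$. Hence $u_A\to-\infty$ on $T$, and $\psi(z^0)=-\infty$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Since $\Lambda_{j,+}(10)>0$, there is $\rho\in(0,1)$ such that neither $\Lambda_{1,+}$ nor $\Lambda_{2,+}$ vanishes on $\{|\xi-10|\leq\rho\}$. Let $T=\{|t|<2\}$ and $\vartheta(t)=(10-2t,10-2t)$. By Lemma \ref{lem:support}, $\psi(t,\vartheta(t)+w)=-\infty$ if $t\in T$ and $|w_j|\leq\rho$ for some $j$.

Put $h(w)=-(p+1)\log|w_1w_2|$. By the growth bound in \eqref{eq:psi}, there is a constant $C$ with
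\[
\psi(t,\vartheta(t)+w)+h(w)\leq C-\log\|w\|\qquad\text{for }t\in T,\ |w_1|,|w_2|\geq\rho\,.
\]
For $A>1$, apply Lemma \ref{lem:slice} with $B=\{\rho\leq|w_1|,|w_2|\leq A\}$ and $b=C-\log A$. Points with $\|w\|>A$ contribute at most $b$, so the resulting subharmonic function is
\[
u_A=\max\{C-\log A,\,u\}\,,\qquad u(t)=\sup_{|w_1|,|w_2|\geq\rho}\big[\psi(t,\vartheta(t)+w)+h(w)\big]\,.
\]
Thus $u_A$ decreases to $u$. By Lemma \ref{lem:half}, $u=-\infty$ almost everywhere on the right half of $T$, and hence on all of $T$. So $\psi=-\infty$ on $T\times\C^2$, contradicting the second statement in \eqref{eq:psi}.

We conclude that $D\equiv0$, and Lemma \ref{lem:Cauchy} finishes the proof.
\end{proof}

\appendix

\section{Zero-Free Circles}\label{app:circles}

The following estimate was used in Lemma \ref{lem:D} to control $D$ near $t=0$.

\begin{lemma}\label{lem:circles}
Let $\mu$ have compact support. For every large $r$ there is $\varrho\in[r,2r]$ such that $G(t,\theta)\neq0$ whenever $|\theta|=\varrho$ and $|t|\leq r^{-3}$.
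\end{lemma}
\begin{proof}
The function $g=G(0,\cdot)$ is nonzero and of exponential type, so $O(r)$ of its zeros $a_l$, counted with multiplicity, have modulus at most $4r$. Hence we can choose $\varrho\in[r,2r]$ with $\big||a_l|-\varrho\big|\geq\delta$ for all $l$, where $\delta>0$ does not depend on $r$.

Let $|\theta|=\varrho$. Use the Hadamard factorization of $g$ and separate the zeros with $|a_l|\leq4r$ from the others. This gives $g'(\theta)/g(\theta)=O(r)$ and $\sum_l|a_l-\theta|^{-2}=O(r)$. Since $|(1-u)e^u|\leq e^{|u|^2/2}$, for all $w\in\C$ we have
\[
\left|\frac{g(\theta+w)}{g(\theta)}\right|=\left|e^{wg'(\theta)/g(\theta)}\prod_l\Big(1-\frac{w}{a_l-\theta}\Big)e^{w/(a_l-\theta)}\right|\leq e^{Cr(|w|+|w|^2)}\,.
\]
A Gaussian integration shows that $G(t,\theta)=\int g(\theta+\sqrt{2t}\,x)\,d\gamma(x)$ for all $t\in\C$. So $|G(t,\theta)/g(\theta)|\leq C'$ for $|t|\leq r^{-2}$ and large $r$. Schwarz's lemma in $t$ gives $|G(t,\theta)/g(\theta)-1|\leq(C'+1)r^2|t|$, which is less than $1$ when $|t|\leq r^{-3}$ and $r$ is large.
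\end{proof}

\section{A Cauchy Problem for the Heat Equation}\label{app:Hill}

Here we construct the function used in Theorem \ref{thm:gauss}. Solving the noncharacteristic Cauchy problem by a contour integral in complex time is a method of Hill \cite{Hill}. We take the contour to be a vertical line, which yields bounds on the whole real axis.

\begin{lemma}\label{lem:Hill}
Let $0<\epsilon\leq1/4$, $\alpha(s)=\epsilon(s+2)^{-2}$ and $\beta(s)=(s-1)\alpha(s)$. There is a smooth real solution of $\partial_sv=\frac12\partial_b^2v$ on $[0,\infty)\times\R$ that satisfies \eqref{eq:data} and $|v-1|+|\partial_bv|+|\partial_b^2v|\leq C\epsilon$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
For $x\in\C$ and $w\neq0$ let
\begin{align}\label{eq:K1}
\mathcal K(x,w)=\frac xw\int_0^1e^{x^2(1-u^2)/(2w)}du\,.
\end{align}
This is the solution of $w\,\partial_x\mathcal K=1+x\mathcal K$ with $\mathcal K(0,w)=0$. For $\re w<0$ we also have
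\begin{align}\label{eq:K2}
\mathcal K(x,w)=-\int_0^\infty e^{wy^2/2}\sin(xy)\,dy\,,
\end{align}
since integration by parts shows that the right side solves the same initial value problem. By \eqref{eq:K2}, $-\partial_w\mathcal K=\frac12\partial_x^2\mathcal K$, and $\mathcal K$ and each of its derivatives are bounded on $\{\re w\leq-1,\ |\im x|\leq1\}$.

Put $g_0=e^{-\alpha\beta/2}-1$ and $g_1=-\alpha e^{-\alpha\beta/2}+2\beta'g_0$. On $\{\re\omega\geq-1\}$ we have $|\beta(\omega)|\leq4\epsilon\leq1$ and $|g_0(\omega)|+|g_1(\omega)|\leq C\epsilon|\omega+2|^{-2}$. Let $\Gamma$ be the line $\re\omega=-1$, oriented downward, and define
\begin{align}
v(s,b)=1+\frac1{2\pi i}\int_\Gamma\Big[g_1(\omega)\,\mathcal K(b-\beta(\omega),\omega-s)+g_0(\omega)\,\partial_x\mathcal K(b-\beta(\omega),\omega-s)\Big]d\omega\,.
\end{align}
The bounds above justify differentiation under the integral. They show that $v$ solves the heat equation and satisfies the stated estimate. It is real by conjugation symmetry.

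To check \eqref{eq:data}, fix $s\geq0$ and set $x=\beta(s)-\beta(\omega)$, $w=\omega-s$. Then $x/w$ is holomorphic in $\omega$ on $\{\re\omega>-2\}$ and equals $-\beta'(s)$ at $\omega=s$. By \eqref{eq:K1}, the same is true of $\mathcal K(x,w)$. Hence the only singularities of
\[
\partial_x\mathcal K=\frac1w+\frac xw\,\mathcal K\qquad\text{and}\qquad\partial_x^2\mathcal K=\frac{\mathcal K}{w}+\frac xw\,\partial_x\mathcal K
\]
are at most simple poles at $\omega=s$, with residues $1$ and $-2\beta'(s)$ respectively. All three functions are $O(1/|\omega|)$ at infinity in $\{\re\omega\geq-1\}$, so we may close the contour to the right. We obtain $v(s,\beta(s))=1+g_0(s)$ and $\partial_bv(s,\beta(s))=g_1(s)-2\beta'(s)g_0(s)$, which is \eqref{eq:data}.
\end{proof}

\end{document}
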